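# An elementary proof of finite convergence for disjunctive decomposition with branch-and-cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D²-BAC algorithm of Sen and Sherali solves two-stage stochastic mixed-integer programs by turning second-stage branch-and-bound trees into first-stage cuts. It converges finitely when the first stage is binary, there are finitely many scenarios, the recourse is bounded below, the node relaxations have optimal solutions, and the subproblems are eventually solved to optimality. We prove this theorem without convex hulls, reverse polars or facets, using no outside result beyond linear programming duality. Comparing an optimal solution of the cut-generating program with one explicit feasible point shows that each cut from a completed tree is exact at the current iterate. The algorithm therefore stops as soon as such an iterate recurs.

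**Key words.** Stochastic Programming – Mixed-Integer Programming – Disjunctive Decomposition – Finite Convergence

## 1. Introduction

This paper revisits the main result of Sen and Sherali [2006, Proposition 3], the finite convergence of their D²-BAC algorithm. Their proof uses the correspondence between facets of a disjunctive hull and extreme points of a reverse polar (Balas [1979]). It then argues that the disjunctions and extreme points available to the algorithm are eventually exhausted. The proof also needs each cut to be exact at the current iterate, and infers this from the cut being a facet and the iterate being a vertex. These two properties alone do not suffice (see §3.2), so a complete proof must examine which cut is selected.

The closest later work is that of Luo and Mehrotra [2019], who treat conic and distributionally robust problems. They use a different cut-generating program, which maximizes the height of the cut at the iterate. They prove exactness from Balas' descriptions of the disjunctive hull and its valid inequalities, and conclude by observing that some iterate must recur. That last step goes back to Laporte and Louveaux [1993] (see also Zou, Ahmed, and Sun [2019]), and we use it too. Qi and Sen [2017] extend the approach to mixed-integer first stages.

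Our contribution is a short, direct proof of exactness for the original cut-generating program. It replaces all of the polyhedral theory by a comparison with one feasible point. This point follows a classical recipe: scale each term of a disjunction by the reciprocal of its violation, and take the weakest coefficient in each coordinate (Balas [1979]). For split disjunctions, the link between this recipe and the normalization of a cut-generating program is studied by Fischetti, Lodi, and Tramontani [2011].

Section 2 states the assumptions and the algorithm. Section 3 gives the proof and illustrates it.

## 2. Decomposition with branch-and-bound subproblems

The problem to be solved is

$$
V^*=\min_{x\in X\cap\mathcal B}\ \Phi(x),\qquad \Phi(x)=c^\top x+E[f(x,\tilde\omega)], \tag{1}
$$

where

$$
f(x,\omega)=\min\{g^\top y \mid Wy\ge r(\omega)-T(\omega)x,\ y\ge0,\ y_j \text{ binary for } j\in J_2\}.
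$$

Here $\mathcal B$ is the set of binary vectors, $X=\{x\mid Ax\ge b,\ x\ge0\}$, and the rows $-x_j\ge-1$ are part of $Ax\ge b$.

We work in the setting of Sen and Sherali [2006]. The set $X\cap\mathcal B$ is nonempty, and there are finitely many scenarios $\omega$, with probabilities $p(\omega)>0$. On $X\cap\mathcal B$ the recourse is finite and has a known lower bound, translated so that $f\ge0$. Every node relaxation that arises is feasible and has an optimal solution.

### 2.1. The cut obtained from a tree

Fix an iterate $x^k\in X\cap\mathcal B$ and a scenario $\omega$. Let $Q$ index the terminal nodes of a possibly unfinished branch-and-bound tree for $f(x^k,\omega)$. The node relaxations may include cutting planes, linear in $(x,y)$, that are valid for all feasible pairs with $x\in X\cap\mathcal B$.

The vector $x$ enters a node relaxation only through its right-hand side. Hence an optimal dual solution at node $q$ remains dual feasible as $x$ varies, and its objective value is an affine function

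$$
L_q(x)=\nu_q-\gamma_q^\top x .
$$

For any $x\in X\cap\mathcal B$, an optimal second-stage solution obeys the branching restrictions of some terminal node. Weak duality at that node gives

$$
L_q(x)\le f(x,\omega)\quad\text{for some } q\in Q. \tag{2}
$$

By strong duality, $L_q(x^k)$ is the LP bound at node $q$. No node is fathomed while its bound is below the best known second-stage value. So, if branch-and-bound has been run to optimality,

$$
L_q(x^k)\ge f(x^k,\omega)\quad\text{for all } q\in Q. \tag{3}
$$

Given a reference value $u\ge0$, the algorithm solves the following linear program, which is (18)–(19) in Sen and Sherali [2006].

$$
\begin{aligned}
\max\quad & \zeta-\sigma^\top x^k-u\sigma_0 && (4.1)\\
& \sigma\ge A^\top\tau_q+\tau_{0q}\gamma_q\quad\forall q\in Q && (4.2)\\
& \zeta\le b^\top\tau_q+\tau_{0q}\nu_q\quad\forall q\in Q && (4.3)\\
& \tau_q\ge0,\quad 0\le\tau_{0q}\le\sigma_0\quad\forall q\in Q,\qquad \textstyle\sum_q\tau_{0q}=1. && (4.4)
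\end{aligned}
$$

It takes an optimal solution for which

$$
\sigma_0=\max_q\tau_{0q}. \tag{5}
$$

Since $\sigma_0\ge1/|Q|>0$, this solution defines a cut $\eta\ge h(x)$, where

$$
h(x)=(\zeta-\sigma^\top x)/\sigma_0 .
$$

We write $h^k(x,\omega)$ when the iteration and scenario matter.

### 2.2. The algorithm

> **0. Initialization.** Choose $\epsilon\ge0$. Set $k=1$ and $V_1=\infty$.
>
> **1. Master program.** Find an optimal solution $(x^k,\eta^k)$ of
> $$v_k=\min\{c^\top x+\eta\mid x\in X\cap\mathcal B,\ \eta\ge0,\ \eta\ge E[h^t(x,\tilde\omega)]\ \ \forall t<k\}.$$
> If $V_k-v_k\le\epsilon$, return the incumbent.
>
> **2. Subproblems.** For each $\omega$, build a tree, choose $u=u^k(\omega)\ge0$, and compute $h^k(\cdot,\omega)$. Let $U_k\ge\Phi(x^k)$ be the upper bound supplied by the subproblems. It is $\infty$ if none is available, and $\Phi(x^k)$ if all were solved to optimality. If $U_k<V_k$, make $x^k$ the incumbent. Set $V_{k+1}=\min\{V_k,U_k\}$, increase $k$ by one, and go to Step 1.

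**Fig. 1.** The D²-BAC algorithm

*Remark 1.* Neither (5) nor $u\ge0$ restricts the original algorithm.

Sen and Sherali take $(\sigma_0,\sigma,\zeta)$ to be an extreme point of the set of feasible coefficient vectors. This forces (5), since otherwise $\sigma_0$ alone could be moved in both directions. Remark 2 covers arbitrary optimal solutions as well.

Their reference values are $u^k(\omega)=h^t(x^k,\omega)$, where $t$ indexes a binding constraint of the master program and $\eta\ge0$ counts as the zero cut. If such a value is negative, then (4) is unbounded in $\sigma_0$ and the step is undefined. Thus Figure 1 includes every well-defined run of their algorithm. It also allows negative reference values to be replaced by zero.

## 3. Finite convergence

### 3.1. Exactness and termination

**Proposition 1.** *For $u\ge0$, program (4) has an optimal solution satisfying (5). For every such solution,*

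*(a) $h(x)\le f(x,\omega)$ for all $x\in X\cap\mathcal B$;*

*(b) $h(x^k)\ge\min_q L_q(x^k)$.*

*Proof.* For any feasible solution of (4) and any $x\in X$, constraints (4.2) and (4.3) give

$$
\sigma_0h(x)=\zeta-\sigma^\top x\le\tau_q^\top(b-Ax)+\tau_{0q}L_q(x)\le\tau_{0q}L_q(x)\quad\forall q\in Q. \tag{6}
$$

For $x\in X\cap\mathcal B$ and $q$ as in (2), the right-hand side is at most $\tau_{0q}f(x,\omega)\le\sigma_0f(x,\omega)$. This proves (a).

Next we construct the comparison point. Put $a_q=L_q(x^k)$ and $a=\min_q a_q$. Let $\lambda$ be a probability vector on $Q$ whose largest entry $s$ satisfies $\lambda_qa_q\ge sa$ for all $q$. The uniform vector is one example. Set

$$
\hat\tau_{0q}=\lambda_q,\qquad \hat\sigma_0=s,\qquad
\hat\sigma_j=\begin{cases}\max_q\lambda_q\gamma_{qj}&\text{if }x^k_j=0,\\ \min_q\lambda_q\gamma_{qj}&\text{if }x^k_j=1,\end{cases}
\qquad \hat\zeta=\hat\sigma^\top x^k+sa. \tag{7}
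$$

For each $j$ with $x^k_j=1$, let $\hat\tau_q$ have the entry $\lambda_q\gamma_{qj}-\hat\sigma_j\ge0$ on the row $-x_j\ge-1$. Let its other entries be zero. Then (4.2) and (4.4) hold by construction, and (4.3) holds because

$$
b^\top\hat\tau_q+\lambda_q\nu_q=(\hat\sigma-\lambda_q\gamma_q)^\top x^k+\lambda_q\nu_q=\hat\sigma^\top x^k+\lambda_qa_q\ge\hat\zeta. \tag{8}
$$

So (4) is feasible, and it is bounded by (6) and $u\ge0$. An optimal solution stays optimal when $\sigma_0$ is lowered until (5) holds.

The point (7) has objective value $s(a-u)$. Every optimal solution therefore satisfies

$$
\sigma_0\,\bigl(h(x^k)-u\bigr)\ge s\,(a-u). \tag{9}
$$

To obtain (b), it suffices to choose $\lambda$ so that $s(a-u)\ge\sigma_0(a-u)$.

If $a\le u$, take $\lambda$ uniform. Then $s=1/|Q|\le\sigma_0$, as required.

If $a>u$, all $a_q$ are positive. Take $\lambda_q$ proportional to $1/a_q$, so that $\lambda_qa_q=sa$ for all $q$. Suppose that $s<\sigma_0$. By (5), the probability vectors $(\tau_{0q})$ and $(\lambda_q)$ differ, so $\tau_{0q}<\lambda_q$ for some $q$. Then (6) gives $\sigma_0h(x^k)<\lambda_qa_q=sa$. Together with $\sigma_0u\ge su$, this contradicts (9). Hence $s\ge\sigma_0$, as required. □

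The theorem of Sen and Sherali now follows, with an iteration bound.

**Proposition 2.** *Under the assumptions of Section 2, suppose that branch-and-bound solves every subproblem to optimality at each iteration $k\ge K$. Let $N=|X\cap\mathcal B|$. Then the algorithm of Figure 1 stops by iteration $K+N$ and returns $\bar x$ with $\Phi(\bar x)\le V^*+\epsilon$. In particular, $\bar x$ is optimal if $\epsilon=0$, or if $\epsilon$ is smaller than every positive difference between values of $\Phi$ on $X\cap\mathcal B$.*

*Proof.* Suppose that $x^l=x^k$ with $K\le k<l$. The master program at iteration $l$ contains the cut from iteration $k$. By Proposition 1(b) and (3),

$$
v_l\ge c^\top x^k+E[h^k(x^k,\tilde\omega)]\ge\Phi(x^k)=U_k\ge V_l ,
$$

so the algorithm stops at iteration $l$. Since $x^K,\dots,x^{K+N}$ cannot all be distinct, it stops at some iteration $l\le K+N$.

By Proposition 1(a) and $f\ge0$, every master program is a relaxation of (1). At termination, therefore, $\Phi(\bar x)\le V_l\le v_l+\epsilon\le V^*+\epsilon$. □

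The proof is complete. The following remarks treat variants.

*Remark 2.* With the original reference values of Remark 1, every well-defined run terminates even if (5) is dropped. These values satisfy $E[u^k(\tilde\omega)]=\eta^k$. They also satisfy $u^k(\omega)\le f(x^k,\omega)$, because the proof of (a) did not use (5).

For $k\ge K$, let $P_k=\{\omega\mid u^k(\omega)>0\}$. On $P_k$, optimality in (4) forces (5), so $h^k(x^k,\omega)=f(x^k,\omega)$. Off $P_k$, inequality (9) with uniform $\lambda$ gives $\sigma_0h^k(x^k,\omega)\ge f(x^k,\omega)/|Q|\ge0$. In an infinite run we would have $(x^l,P_l)=(x^k,P_k)$ for some $l>k\ge K$, and then

$$
\sum_{\omega\in P_k}p(\omega)f(x^k,\omega)\ \ge\ \eta^l\ \ge\ E[h^k(x^k,\tilde\omega)] .
$$

This forces $h^k(x^k,\omega)=f(x^k,\omega)=0$ off $P_k$. The $k$th cut is thus exact at $x^k$, and the algorithm stops at iteration $l$ with the same guarantee on $\bar x$.

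*Remark 3.* Sen and Sherali note that their result extends to general integer recourse, and to first-stage decisions ranging over the extreme points of $X$. The present proof does too. Facts (2) and (3) hold for any finite tree, and $X$ has finitely many extreme points. Only $\hat\sigma$ and $\hat\tau_q$ need to be redefined.

Let $C$ be the cone generated by the normals of those constraints in $Ax\ge b$, $x\ge0$ that are active at $x^k$. Since $x^k$ is extreme, $C$ spans the space. Write $\lambda_q\gamma_q=d_q-d'_q$ with $d_q,d'_q\in C$, and put $\hat\sigma=\sum_qd_q$. Then $\hat\sigma-\lambda_q\gamma_q\in C$, so it equals $A^\top\hat\tau_q+w_q$ for some $\hat\tau_q,w_q\ge0$ supported on active constraints. This gives (4.2) and (8).

*Remark 4.* The cut-generating program of Luo and Mehrotra [2019] replaces the normalization in (4.4) by $\sigma_0=\tau_{0q}=1$ for all $q$, and maximizes $h(x^k)$. For that variant no case distinction is needed. The point (7) with $\lambda_q=s=1$ has height $a$ at $x^k$, which gives (b) at once. This replaces the convex hull argument in their Lemma 2.1.

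### 3.2. An illustration

In the first iteration of the deterministic example in Sen and Sherali [2006, §3.2.1], we have $X=[0,1]$, $x^1=1$ and $u=0$. After the translation that makes $f\ge0$, the two terminal nodes give

$$
L_1(x)=16x-12,\qquad L_2(x)=2 .
$$

Thus $(a_1,a_2)=(4,2)$, and the proof of Proposition 1 chooses $\lambda=(1/3,\,2/3)$. Formula (7) yields

$$
\hat\sigma_0=2/3,\qquad \hat\sigma=-16/3,\qquad \hat\zeta=-4 .
$$

These are the coefficients that Sen and Sherali obtain by solving the linear program. The resulting cut $\eta\ge8x-6$ has the exact value $2$ at $x^1$.

The example also shows why exactness needs an argument. The convex hull of the two sets $\{(\eta,x)\mid \eta\ge L_q(x),\ \eta\ge0,\ x\in X\}$ has two lower facets, $\eta\ge8x-6$ and $\eta\ge0$. Although $x^1$ is a vertex of $X$, only the first facet is exact there. Inequality (9) rules out the second.

## 4. Conclusions

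Under the assumptions of Sen and Sherali, finite convergence of D²-BAC rests on two inequalities. Inequality (6) makes every cut valid, and inequality (9) makes the cuts from completed trees exact at the iterate. No description of the disjunctive hull is needed, and neither trees nor facets have to be counted. For solutions satisfying (5), the argument permits arbitrary nonnegative reference values and bounds the number of iterations by $K+|X\cap\mathcal B|$.
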